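\documentclass[a4paper,10pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Large Coalitions in the Symmetric Tardos Scheme:\\ The Arcsine Distribution Is Not Always Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary symmetric Tardos scheme traces one of $c$ colluders among $n$ users with a code of length about $\frac12\pi^2c^2\ln(n/\eps_1)$, where $\eps_1$ bounds the probability of a false accusation. Laarhoven and de Weger concluded that this length and the arcsine bias distribution are asymptotically optimal for the scheme. We determine its shortest secure length, over all bias distributions and fixed thresholds, against arbitrary attacks. Suppose that $c\to\infty$ and $c\eps_1/n\to0$, that both error bounds are at most $\frac14$, and that the allowed probability of catching no pirate is at least $\eps_1/n$. Then the shortest length is
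\[
\Big(\frac{\pi^2}{8}+o(1)\Big)\,c^2\Big(\sqrt{\ln(n/\eps_1)}+\sqrt{\ln(n/(c\eps_1))}\Big)^2 .
\]
So the earlier conclusion holds precisely when $\ln c=o(\ln(n/\eps_1))$. When $c$ is a power of $n/\eps_1$, the code can be up to four times shorter, and optimal distributions must move an explicit fraction of their mass to the endpoints $0$ and $1$. The upper bound is obtained by adding one point to the discrete distributions of Nuida et al. The lower bound uses an attack with memory that balances the scores of the pirates.
\end{abstract}


\section{Introduction}

A distributor who wants to know which customer leaked a file can divide the file into $\ell$ segments, prepare two watermarked versions of each, and give each of his $n$ customers a personal combination of versions. Up to $c$ customers may respond by pooling their copies and assembling a forgery. Under the \textit{marking assumption}, they are free to use either version of a segment if they own both, and have no choice otherwise. The distributor wants to accuse at least one of these pirates, except with probability $\eps_2$, and nobody else, except with probability $\eps_1$.

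The best-known solution is the Tardos scheme, which gives each user a score and accuses everyone above a threshold. Its security is usually proved by showing that the \textit{average} score of the pirates exceeds the threshold. The distributor, however, only needs the \textit{largest} of their scores to do so. In this paper we find out how much this difference is worth.

\subsection{Related work}

Tardos~\cite{tardos} introduced his scheme with length $\ell=d_\ell c^2\ln(n/\eps_1)$ and $d_\ell=100$. \v{S}kori\'c et al.~\cite{skoric} made the score function symmetric, and found that $d_\ell=\frac12\pi^2\approx4.93$ is necessary and sufficient for large $c$ if the biases follow the arcsine distribution and the innocent scores and the coalition score are treated as Gaussian. Laarhoven and de Weger~\cite{ldw-opt} proved sufficiency without the Gaussian assumption. Nuida et al.~\cite{nuida07,nuida09} studied distributions for which the expected coalition score does not depend on the attack. They showed that the Gauss-Legendre distributions have the fewest points in this class, and obtained $d_\ell\approx5.35$ with them.

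Our starting point is the paper~\cite{ldw} of Laarhoven and de Weger, which proves that the Gauss-Legendre distributions converge to the arcsine distribution. From this it concludes that the arcsine distribution and the constant $\frac12\pi^2$ are asymptotically optimal in the symmetric scheme \cite[Theorem~2 and Corollary~1]{ldw}. That last step takes the expected coalition score as the only relevant parameter, and does not specify how $n$ grows with $c$. Elsewhere, \v{S}kori\'c and Oosterwijk~\cite{so} gave security proofs assuming that the strongest attack is position-independent, and Simone and \v{S}kori\'c~\cite{simone} computed false negative probabilities numerically. We know of no earlier asymptotic constant below $\frac12\pi^2$ for the binary symmetric scheme against arbitrary attacks, and of no earlier rigorous proof of a sharp lower bound for all bias distributions.

Other accusation algorithms have also been studied. The capacity game of \cite{amiri,huang} leads to the constant $2$ when $n\to\infty$ before $c\to\infty$, and the score functions of \cite{oosterwijk,laarhoven} were designed with this constant as their target. Coalitions that are large compared to $n$ are standard in differential privacy, where Bun et al.~\cite{buv} use Tardos codes with $c=n$.

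\subsection{Contributions and outline}

We determine the optimal length of the symmetric Tardos scheme up to a factor $1+o(1)$ as $c\to\infty$, under the conditions~\eqref{eq:regime} on the error probabilities. If $c=(n/\eps_1)^{\beta+o(1)}$, the optimal constant is
\[
d_\ell=\frac{\pi^2}{8}\big(1+\sqrt{1-\beta}\big)^2 .
\]
For $\beta=0$ this gives a proof of the conclusion of~\cite{ldw}, and for every $\beta>0$ it gives a counterexample. We also identify the limits of the optimal distributions, and show that distributions converging to the arcsine distribution never get below $\frac12\pi^2$. The convergence theorem of~\cite{ldw} is not affected, and we use it in our construction.

Section~\ref{sec:pre} describes the scheme and collects some tools, and Section~\ref{sec:res} contains the results. The construction is analyzed in Section~\ref{sec:upper}, and the lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:disc} discusses the scope of the results.


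\section{The symmetric Tardos scheme}
\label{sec:pre}

Write $\sigma(p)=\sqrt{p(1-p)}$ and $\bar p=\min(p,1-p)$. A \textit{symmetric Tardos scheme} is specified by a length $\ell$, a distribution $F$ on $(0,1)$, and a real constant $Z$.

\begin{itemize}
\item[(1)] \textbf{Codeword generation.} Draw secret independent biases $p_1,\dots,p_\ell\sim F$. Given these, draw independent symbols $X_{j,i}\sim\mathrm{Bernoulli}(p_i)$ for all users $j$ and segments $i$.
\item[(2)] \textbf{Accusation algorithm.} Given a forgery $\vec y\in\{0,1\}^\ell$, accuse user $j$ if $S_j>Z$, where
\[
S_j=\sum_{i=1}^\ell s_iU_{j,i},\qquad s_i=2y_i-1,\qquad U_{j,i}=\frac{X_{j,i}-p_i}{\sigma(p_i)} .
\]
\end{itemize}
Given $p_i$, the variable $U_{j,i}$ has mean $0$ and variance $1$, and $|U_{j,i}|\le1/\sigma(p_i)$.

In segment $i$, a coalition $C$ sees the column $\vec x_i=(X_{j,i})_{j\in C}$, which contains $k_i$ ones. An \textit{attack} is any randomized map from $(\vec x_1,\dots,\vec x_\ell)$ to $\vec y$ such that $y_i=0$ if $k_i=0$ and $y_i=1$ if $k_i=|C|$. It may depend on $\ell$, $F$ and $Z$. The \textit{view} of the pirates is $\mathcal V=(\vec x_1,\dots,\vec x_\ell,\vec y)$. The scheme is \textit{secure} if, for every coalition with $1\le|C|\le c$ and every attack, some innocent user is accused with probability at most $\eps_1$, and no pirate is accused with probability at most $\eps_2$. We write $\ell^*$ for the smallest length of a secure scheme.

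All limits are taken along a sequence of parameters with
\begin{equation}\label{eq:regime}
c\to\infty,\qquad n\ge c,\qquad \frac{c\eps_1}{n}\to0,\qquad 0<\eps_1\le\frac14,\qquad \frac{\eps_1}{n}\le\eps_2\le\frac14 .
\end{equation}
The third condition holds as soon as $\eps_1\to0$ or $c=o(n)$. We put $L=\ln(n/\eps_1)$, and we write
\[
\beta=\lim\frac{\ln c}{L}\in[0,1]
\]
when this limit exists, as it always does along a subsequence.

\subsection{Arcsine and Gauss-Legendre distributions}

The arcsine distribution is given by $F_\infty(p)=\frac2\pi\arcsin\sqrt p$. Let $m=\lceil c/2\rceil$, and let $P_m$ be the Legendre polynomial of degree $m$. For each root $x$ of $P_m$, the Gauss-Legendre distribution $G_c$ of~\cite{nuida07} gives the point $(x+1)/2$ the mass $2\,\Gamma_c^{-1}(1-x^2)^{-3/2}P_m'(x)^{-2}$, where $\Gamma_c$ is a normalizing constant. We need three known facts.

\begin{lemma}\label{lem:gl}
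\textup{(a)} For polynomials $f$ of degree less than $c$, we have $\E_{G_c}[\sigma(p)f(p)]=\Gamma_c^{-1}\int_0^1f$.
\textup{(b)} On the support of $G_c$ we have $\sigma(p)\ge1/(c+2)$.
\textup{(c)} As $c\to\infty$, we have $\Gamma_c\to\pi$ and $G_c\to F_\infty$ weakly.
\end{lemma}

Part (a) is the exactness of Gauss quadrature. Part (b) holds because the roots are $\cos\vartheta$ with $\frac{\pi}{2m+1}\le\vartheta\le\pi-\frac{\pi}{2m+1}$ \cite[Theorem~6.21.2]{szego}. Part (c) is \cite[Theorem~1]{ldw} and the discussion following it.

\subsection{Two tail bounds}

The first bound says that no attack can exploit a quantity that the pirates cannot predict. By the \textit{data} of a segment we mean its bias, the randomness used to draw that bias, and its symbols.

\begin{lemma}\label{lem:mgf}
Let $\xi_i$ be a fixed bounded function of the data of segment $i$, with $\E[\xi_i\mid\vec x_i]=0$. For every attack and every real $\lambda$,
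\[
\E\exp\Big(\lambda\sum_is_i\xi_i\Big)\le\exp\Big(\tfrac12\ell\lambda^2\,\E\big[\xi_1^2e^{|\lambda\xi_1|}\big]\Big).
\]
If only $\E\xi_i=0$ is assumed, the same bound holds with $\sum_i\xi_i$ in place of $\sum_is_i\xi_i$.
\end{lemma}

\begin{proof}
Given $\mathcal V$, the segments are independent, and segment $i$ has its conditional law given $\vec x_i$. Since $e^x\le1+x+\frac12x^2e^{|x|}$, the conditional expectation of the exponential is at most $\prod_i(1+\frac12\lambda^2\E[\xi_i^2e^{|\lambda\xi_i|}\mid\vec x_i])$. These factors are independent, so taking expectations gives the first claim. The second follows in the same way, without conditioning.
\end{proof}

The second bound is Kolmogorov's lower exponential inequality.

\begin{lemma}\label{lem:kol}\textup{\cite[Theorem~5.2.2]{stout}}
For each $\gamma\in(0,1)$ there is a constant $K$ with the following property. Let $Y$ be a sum of independent centered variables, each bounded by $M$ in absolute value, and let $V$ be the variance of $Y$. If $K\le x\le\sqrt V/(KM)$, then $\Prob(Y>(1-\gamma)x\sqrt V)\ge e^{-x^2/2}$.
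\end{lemma}


\section{Main results}
\label{sec:res}

\begin{theorem}\label{thm:main}
Under \eqref{eq:regime}, the shortest secure symmetric Tardos scheme has length
\[
\ell^*=\Big(\frac{\pi^2}{8}+o(1)\Big)\,c^2\left(\sqrt{\ln\frac{n}{\eps_1}}+\sqrt{\ln\frac{n}{c\eps_1}}\right)^2 .
\]
\end{theorem}

The idea of the construction is to give a fraction $\rho$ of the segments a bias far below $1/c$. These segments add essentially nothing to the average pirate score, which drops to $\frac2\pi(1-\rho)\ell/c$. They do add noise of variance $\rho\ell$ to each score. A pirate who holds the only $1$ in a column cannot tell whether it came from such a segment, so the coalition cannot compensate for this noise, and its unluckiest member gains about $\sqrt{2\rho\ell\ln c}$. The threshold stays at $\sqrt{2\ell L}$. The loss is linear in $\rho$ and the gain is proportional to $\sqrt\rho$, so some noise is worthwhile whenever $\beta>0$.

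To state this precisely, define for $0\le\beta\le1$ and $0\le\rho<1$ the continuous function
\[
\phi(\beta,\rho)=\begin{cases}(1-\sqrt{\beta\rho})/(1-\rho),&\text{if }\rho\le\beta,\\[2pt] \sqrt{(1-\beta)/(1-\rho)},&\text{if }\rho\ge\beta.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime} and $\ln c/L\to\beta$. Fix $\rho\in[0,\beta]$ with $\rho<1$, and $d>\frac12\pi^2\phi(\beta,\rho)^2$. Let $F$ consist of $(1-\rho)G_c$ and a mass $\rho$ at the point $p_0=c^{-7/4}$. Then for large $c$, the scheme with this distribution, length $\ell=\lceil dc^2L\rceil$ and a suitable threshold is secure.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime} and $\ln c/L\to\beta$. Consider secure symmetric Tardos schemes with $\ell/(c^2L)\to d<\infty$ and $F\to F^*$ weakly on $[0,1]$. Let $\rho$ be the mass of $F^*$ on $\{0,1\}$.
\begin{itemize}
\item[\textup{(a)}] If $\rho<1$, then $d\ge\frac12\pi^2\phi(\beta,\rho)^2$. The inequality is strict unless $F^*$, conditioned on $(0,1)$, is the arcsine distribution.
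\item[\textup{(b)}] If $\rho=1$, then $\beta=1$ and $d\ge\frac18\pi^2$.
\end{itemize}
\end{theorem}

To deduce Theorem~\ref{thm:main}, put
\[
\phi_\beta=\frac{1+\sqrt{1-\beta}}{2},\qquad\rho_\beta=\frac{1-\phi_\beta}{\phi_\beta}=\frac{1-\sqrt{1-\beta}}{1+\sqrt{1-\beta}}\le\beta .
\]
Since $\beta=4\phi_\beta(1-\phi_\beta)$, we have
\[
1-\sqrt{\beta\rho}-\phi_\beta(1-\rho)=\Big(\sqrt{1-\phi_\beta}-\sqrt{\phi_\beta\rho}\Big)^2 .
\]
Moreover, $\phi(\beta,\rho)>1$ for $\rho>\beta$. So $\phi(\beta,\rho)\ge\phi_\beta\ge\frac12$, and $\phi(\beta,\rho)=\phi_\beta$ exactly when $\rho=\rho_\beta$. Now pass to a subsequence along which $\beta$ exists. Theorem~\ref{thm:upper} with $\rho=\rho_\beta$, or with $\rho\uparrow1$ if $\beta=1$, gives $\limsup\ell^*/(c^2L)\le\frac12\pi^2\phi_\beta^2$. The distributions on $[0,1]$ form a weakly compact set, so Theorem~\ref{thm:lower} gives the matching lower bound. This proves Theorem~\ref{thm:main}. The equality cases, and the case $\rho=0$, give the following.

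\begin{corollary}
Assume \eqref{eq:regime} and $\ln c/L\to\beta$.
\begin{itemize}
\item[\textup{(a)}] For secure schemes with $\ell\sim\ell^*$, every weak limit point of $F$ consists of $(1-\rho_\beta)F_\infty$ and a mass $\rho_\beta$ on $\{0,1\}$.
\item[\textup{(b)}] Among secure schemes with $F\to F_\infty$, the best asymptotic constant is $\frac12\pi^2$. So the arcsine distribution is asymptotically optimal if and only if $\beta=0$.
\end{itemize}
\end{corollary}

The lower bound in (b) applies to all three families compared in~\cite{ldw}: arcsine distributions with vanishing cutoffs, Gauss-Legendre distributions, and discrete arcsine distributions. Some values of the optimum are listed below.
\begin{center}
\begin{tabular}{l|ccccc}
$\beta$&$0$&$1/4$&$1/2$&$3/4$&$1$\\\hline
optimal constant $d_\ell$&$4.93$&$4.30$&$3.60$&$2.78$&$1.23$\\
mass $\rho_\beta$ at the endpoints&$0$&$0.07$&$0.17$&$0.33$&$1$
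\end{tabular}
\end{center}


\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

Let $z_0=\frac2\pi(1-\rho)d$. The assumption on $d$ says that $\sqrt{2d}<z_0+\sqrt{2\beta\rho d}$. So we can fix $z$ and $0<\gamma<\min(1,z_0/2)$ with
\begin{equation}\label{eq:z}
\sqrt{2d}<z<z_0-3\gamma+(1-\gamma)^2\sqrt{2\beta\rho d}.
\end{equation}
We take $Z=zcL$. For large $c$, all biases satisfy $1/\sigma(p)\le c+2$. All estimates below are uniform in the coalition and the attack.

\subsection{Innocent users}

Let $j\notin C$ and $\lambda=z/(dc)$. The variable $\lambda/\sigma(p)$ is bounded, and it tends to $0$ in probability by Lemma~\ref{lem:gl}(c) and the choice of $p_0$. Hence $\E[U_{j,1}^2e^{\lambda|U_{j,1}|}]\le\E e^{\lambda/\sigma(p)}=1+o(1)$. Lemma~\ref{lem:mgf} and Markov's inequality give
\[
\Prob(S_j>Z)\le\exp\Big(-\big(1-o(1)\big)\frac{z^2L}{2d}\Big)\le e^{-L}=\frac{\eps_1}{n}.
\]
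So some innocent user is accused with probability at most $\eps_1$.

\subsection{The scores as predicted by the pirates}

Let $|C|=t\le c$. Call an event \textit{rare} if its probability is at most $e^{-4L}$ for large $c$. We will discard $O(c)$ rare events, whose total probability is $o(e^{-L})$.

Let $Y$ be one of the two sums in Lemma~\ref{lem:mgf}, with $|\xi_i|\le4c$. Taking $\lambda=\pm K/c$ gives
\begin{equation}\label{eq:tail}
\Prob(|Y|>xcL)\le2\exp\big(-KxL+dK^2e^{4K}\,\E[\xi_1^2]\,L\big)\qquad(K,x>0).
\end{equation}
So if $\E\xi_1^2=o(1)$, the event $|Y|>xcL$ is rare for every fixed $x>0$. If $\E\xi_1^2\le1$, it is rare for $x=K_0:=5+e^4d$.

Let $\hat S_j=\E[S_j\mid\mathcal V]=\sum_is_i\E[U_{j,i}\mid\vec x_i]$. We first show that, outside a rare event,
\begin{equation}\label{eq:avg}
\frac1c\sum_{j\in C}\hat S_j\ge(z_0-\gamma)cL .
\end{equation}
Put $W_i=\frac1c\sum_{j\in C}U_{j,i}=(k_i-tp_i)/(c\sigma(p_i))$. Then $\E[W_i\mid\vec x_i]$ is a function $\hat W(k_i)$, and the left side of \eqref{eq:avg} equals $\sum_is_i\hat W(k_i)$. The polynomial $f_k(p)=\binom tkp^k(1-p)^{t-k}$ satisfies $(k-tp)f_k=\sigma^2f_k'$, so Lemma~\ref{lem:gl}(a) gives
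\[
c\,\E\big[W_i\one\{k_i=k\}\big]=(1-\rho)\frac{f_k(1)-f_k(0)}{\Gamma_c}+\rho\,\frac{(k-tp_0)f_k(p_0)}{\sigma(p_0)} .
\]
As $tp_0<1$, both terms are nonnegative for $k\ge1$. By the marking assumption, it follows that
\[
s_i\hat W(k_i)\ge\eta_i:=\big(2\cdot\one\{k_i=t\}-1\big)\hat W(k_i).
\]
The $\eta_i$ are independent and do not involve the attack. Since $\E W_i=0$, their mean is $2\E[W_i\one\{k_i=t\}]\ge2(1-\rho)/(c\Gamma_c)$. Also $\E\eta_i^2\le\E W_i^2\le1/c$. Applying \eqref{eq:tail} to $\eta_i-\E\eta_i$ and using $\Gamma_c\to\pi$ proves \eqref{eq:avg}.

By \eqref{eq:tail} again, $|S_j-\hat S_j|\le K_0cL$ for all $j\in C$, outside $t$ rare events. Let $K_1=z+K_0+1$. A pirate with $\hat S_j\ge K_1cL$ is then accused. If there is no such pirate, consider
\[
J=\{j\in C:\hat S_j\ge(z_0-2\gamma)cL\}.
\]
From \eqref{eq:avg} we get $(z_0-\gamma)c\le K_1|J|+(z_0-2\gamma)c$, so $|J|\ge\gamma c/K_1$. It therefore remains to treat coalitions with $t\ge\gamma c/K_1$, and views with $|J|\ge\gamma c/K_1$.

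\subsection{The hidden noise}

Let $B_i$ indicate that $p_i$ was drawn from the point mass, and let $I_{j,i}$ indicate that $j$ is the only pirate with a $1$ in segment $i$. Write
\[
U_{j,i}=u_0I_{j,i}B_i+U'_{j,i},\qquad u_0=\sqrt{(1-p_0)/p_0}\le c^{7/8}.
\]
We claim that $\xi_i=U'_{j,i}-\E[U'_{j,i}\mid\vec x_i]$ satisfies $\E\xi_i^2=o(1)$. First,
\[
\E\big[(U'_{j,i})^2\mid B_i=1\big]=p_0+(1-p_0)\big(1-(1-p_0)^{t-1}\big)\le tp_0=o(1).
\]
Next, let $\chi:[0,1]\to[0,1]$ be continuous and zero near $0$ and $1$, and let $f(x,p)=\chi(p)(x-p)/\sigma(p)$. This function is bounded and uniformly continuous, and $\E(k_i/t-p_i)^2\le1/t\to0$. Conditional expectation is the best predictor in mean square, so
\[
\|\xi_i\|_2\le\big\|U'_{j,i}-f(X_{j,i},k_i/t)\big\|_2\le\big\|U'_{j,i}-\chi(p_i)U_{j,i}\big\|_2+o(1)\le\sqrt{\E_{G_c}(1-\chi)^2}+o(1).
\]
By Lemma~\ref{lem:gl}(c), the limit of the right side can be made arbitrarily small, which proves the claim.

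Let $\theta=\Prob(B_i=1\mid I_{j,i}=1)$. By the claim and \eqref{eq:tail}, outside $t$ rare events all $j\in J$ satisfy
\begin{equation}\label{eq:H}
S_j\ge(z_0-3\gamma)cL+H_j,\qquad H_j=u_0\sum_is_iI_{j,i}(B_i-\theta).
\end{equation}
If $\rho=0$, then $H_j=0$ and we are done by \eqref{eq:z}. So let $\rho>0$. Then $\beta>0$, and $L=O(\ln c)$.

We show that a lone $1$ usually comes from $G_c$. Let $M_r=\E_{G_c}[p^r(1-p)^{t-r}]$. By Lemma~\ref{lem:gl}(a),
\[
M_{3/2}=\frac{1}{\Gamma_c\,t(t-1)},\qquad M_{5/2}=\frac{2}{\Gamma_c\,t(t-1)(t-2)} .
\]
H\"older's inequality $M_{3/2}\le M_1^{2/3}M_{5/2}^{1/3}$ gives $M_1=\Omega(c^{-3/2})$. So $\E I_{j,i}\ge(1-\rho)M_1=\Omega(c^{-3/2})$, whereas
\[
\theta\,\E I_{j,i}=\rho p_0(1-p_0)^{t-1}\sim\rho c^{-7/4}.
\]
Hence $\theta\to0$. The count $T_j=\sum_iI_{j,i}$ is binomial with mean $\Omega(\sqrt c\,L)$. By the Chernoff bound, it lies within a factor $1\pm c^{-1/8}$ of its mean, outside a rare event.

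Now condition on a view for which this holds for all $j\in C$. The view determines $J$, the signs $s_i$ and the indicators $I_{j,i}$. The variables $H_j$ involve disjoint sets of segments, so they are conditionally independent. Each is a sum of independent centered terms bounded by $c^{7/8}$, with total variance $u_0^2T_j\theta(1-\theta)\sim\rho\ell$. Lemma~\ref{lem:kol} with $x=\sqrt{2(1-\gamma)\ln c}$ shows that for large $c$,
\[
\Prob\Big(H_j>(1-\gamma)^2\sqrt{2\beta\rho d}\;cL\ \Big|\ \mathcal V\Big)\ge c^{\gamma-1}.
\]
The probability that this happens for no $j\in J$ is at most $\exp(-\gamma c^\gamma/K_1)=o(e^{-L})$. Otherwise, \eqref{eq:z} and \eqref{eq:H} show that a pirate is accused. The total probability of failure is $o(e^{-L})$, which is below $\eps_2$ for large $c$. \qed


\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

We split each score into an inner part, from biases away from $0$ and $1$, and an outer part. The pirates will make their inner parts almost equal, and accept the outer parts as noise. We then bound how much this noise can help the distributor. Throughout, $\ell=O(c^2L)$.

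We begin with a consequence of security. Let $q=q(\vec p,\vec y)$ be the conditional probability that a given innocent user is accused. For every attack by $\lfloor c/2\rfloor$ pirates,
\begin{equation}\label{eq:q}
\Prob(q>16e^{-L})\le\tfrac13 .
\end{equation}
Indeed, given $(\vec p,\vec y)$ there are at least $n/2$ innocent users with independent scores. If $q>16\eps_1/n$, one of them is accused with probability at least $1-e^{-8\eps_1}\ge3\eps_1$, where we used $\eps_1\le\frac14$.

\subsection{Many biases are moderate}

The attack needs enough segments in which it can choose freely. The next lemma provides them, using moments of a likelihood ratio as in the lower bound of Tardos~\cite{tardos}.

\begin{lemma}\label{lem:mid}
Let $\alpha$ be the mass of $F$ on $[\frac18,\frac78]$. Then $\alpha\ell\ge c^{2-o(1)}L$. If $\beta<1$, then $\alpha\ell=\Omega(c^2L)$.
\end{lemma}

\begin{proof}
Let $\psi$ be $0$ on $[0,0.45]$, $\pi/2$ on $[0.55,1]$, and linear in between. Let $t=\lfloor c/2\rfloor$ pirates output $y_i=1$ with probability $\sin^2\psi(k_i/t)$, independently for each $i$. Let $\Prob$ be the joint law of the biases, their codewords and $\vec y$. Let $\Prob'$ be the law obtained by redrawing the codeword of pirate $1$ after the attack. With $k_i'=k_i-X_{1,i}$, the density of $\Prob$ with respect to $\Prob'$ is
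\[
\Lambda=\prod_i\Lambda_i,\qquad\Lambda_i=\frac{\Prob(y_i\mid p_i,k_i',X_{1,i})}{\Prob(y_i\mid p_i,k_i')}\le\frac1{\bar p_i}.
\]
Condition on $p_i=p$ and $k_i'=k'$, and put $h_x=\sin^2\psi((k'+x)/t)$ and $h=(1-p)h_0+ph_1$. If $h_0=h_1$, then $\Lambda_i=1$. Otherwise, under $\Prob'$ the variable $\Lambda_i$ has mean $1$ and variance
\[
p(1-p)(h_1-h_0)^2\Big(\frac1h+\frac1{1-h}\Big)=O(c^{-2}).
\]
Here we used $|\sqrt{h_1}-\sqrt{h_0}|=O(1/c)$ and $p(1-p)(h_0+h_1)\le h$, together with the same bounds for $1-h_0$ and $1-h_1$. For $r\ge2$, Taylor's theorem now bounds the conditional mean of $\Lambda_i^r$ by $1+O(r^2\bar p^{\,-r}c^{-2})$.

For large $c$, we can only have $h_0\neq h_1$ if each symbol is held by at least $0.4t$ of the other pirates. This has probability at most $2^t\bar p^{\,0.4t}$. If $\bar p<\frac18$ and $r\le0.4t$, then $2^t\bar p^{\,0.4t-r}\le8^r2^{-t/5}$. Averaging over $p$ and $k'$ and multiplying over the segments, we obtain
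\begin{equation}\label{eq:renyi}
\ln\E'\Lambda^r=O\big(r^28^r(\alpha+2^{-t/5})\,\ell/c^2\big).
\end{equation}

Let $D=L-\ln c$, which tends to infinity by \eqref{eq:regime}. Take $r=2L/D=2+2\ln c/D$. Then $r=o(\ln c)$, and $r=O(1)$ if $\beta<1$. Let $\mathcal E$ be the event that $q\le16e^{-L}$ and $S_1>Z$. By \eqref{eq:q}, security and symmetry, $\Prob(\mathcal E)\ge(\frac23-\frac14)/t\ge1/(2c)$. On the other hand, $\Prob'(\mathcal E)\le16e^{-L}$. H\"older's inequality $\Prob(\mathcal E)\le\Prob'(\mathcal E)^{1-1/r}(\E'\Lambda^r)^{1/r}$ gives, for large $c$,
\[
\ln\E'\Lambda^r\ge r\,(D/2-\ln32)\ge L/2 .
\]
Comparing with \eqref{eq:renyi}, where the term $2^{-t/5}$ contributes $o(L)$, we get $\alpha\ell=\Omega(c^2L\,r^{-2}8^{-r})$.
\end{proof}

In particular $\alpha\ge c^{-o(1)}$. If $\beta<1$, then $\alpha=\Omega(1)$ and hence $\rho<1$. This is the first assertion of part (b).

\subsection{The balancing attack}

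Call a continuously differentiable function $h:[0,1]\to[0,1]$ \textit{admissible} if it is $0$ near $0$, is $1$ near $1$, and lies strictly between $0$ and $1$ on $[0.1,0.9]$. Fix such an $h$, and fix $\tau>0$ such that $h$ is constant on $[0,2\tau]$ and on $[1-2\tau,1]$. Implied constants may now depend on $h$ and $\tau$.

For a cutoff $\tau_c\in[\tau/2,\tau]$, call $p$ \textit{inner} if $\bar p>\tau_c$ and \textit{outer} otherwise, and classify segments by their biases. Let $w(p)=1/\sigma(p)$ for inner $p$, and $w(p)=0$ for outer $p$. For any $p$ and $p'$, the average of $(w(p)-w(p'))^2$ over $\tau_c\in[\tau/2,\tau]$ is $O(|p-p'|)$. So we can choose $\tau_c$ such that, for a coalition of size $c$,
\begin{equation}\label{eq:w}
\E\big(w(p_i)-w(k_i/c)\big)^2=O(c^{-1/2}).
\end{equation}
Let $\ell_1\ge\alpha\ell$ be the expected number of inner segments, let $s_i^*$ be the sign of $p_i-\frac12$, and put
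\[
\mu=\E_F\big[2\sigma(p)h'(p)\mid p\text{ inner}\big],\qquad A_j=\sum_{i\text{ inner}}s_iU_{j,i},\qquad N_j=\sum_{i\text{ outer}}s_i^*U_{j,i}.
\]
Note that $N_j$ does not depend on the attack.

\begin{lemma}\label{lem:attack}
There is an attack by $c$ pirates such that, with probability $1-o(1)$, every pirate $j$ has
\[
S_j\le N_j+(\mu+o(1))\,\ell_1/c .
\]
\end{lemma}

\begin{proof}
Let $\omega(k)=\E[w(p_i)\mid k_i=k]$, and let $I_i$ indicate that $0.1\le k_i/c\le0.9$. The pirates treat the segments in order, and keep track of the vectors
\[
V_i=\omega(k_i)\big(\vec x_i-(k_i/c)\vec1\,\big),\qquad\Delta_i=s_1V_1+\dots+s_iV_i\in\mathbb R^c .
\]
They choose $s_i\in\{-1,1\}$ at random with mean
\begin{equation}\label{eq:rule}
2h(k_i/c)-1-\kappa I_i\langle\Delta_{i-1},V_i\rangle,
\end{equation}
clipped to $[-1,1]$. Here $\kappa=0$ if $\beta=0$, and $\kappa=c^{-3/2}$ if $\beta>0$. This respects the marking assumption. The linear feedback term is borrowed from the self-balancing walk of Alweiss, Liu and Sawhney~\cite{als}.

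In an outer segment, $s_i\ne s_i^*$ implies $|k_i/c-p_i|>\tau$, which has probability at most $2e^{-2\tau^2c}$. By the Cauchy-Schwarz inequality,
\[
\E\sum_{j\in C}|S_j-A_j-N_j|=O(c\ell e^{-\tau^2c})=o(\ell_1/c).
\]
So it suffices to bound the $A_j$. Let $h_c(p)=\E[h(k_i/c)\mid p_i=p]$ be the Bernstein polynomial of $h$. We have $\E[h(k_i/c)(k_i-cp)\mid p_i=p]=\sigma(p)^2h_c'(p)$, and $h_c'\to h'$ uniformly. Therefore
\begin{equation}\label{eq:m0}
m_0:=\E\big[(2h(k_i/c)-1)\,w(p_i)\,(k_i/c-p_i)\big]=(\mu+o(1))\frac{\ell_1}{c\ell}.
\end{equation}

Suppose first that $\beta=0$. Then $A_j$ is a sum of $\ell$ independent bounded terms, each of mean $m_0$ by symmetry. By Hoeffding's inequality, with probability $1-o(1)$ all pirates have $A_j\le\ell m_0+O(\sqrt{\ell\ln c})$. The error is $o(cL)$, which is $o(\ell_1/c)$ by Lemma~\ref{lem:mid}.

Now let $\beta>0$, so that $\ell$ and $\ell_1$ are both $c^{2+o(1)}$. Write $A_j=(\Delta_\ell)_j+M+R_j$, where
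\[
M=\sum_is_iw(p_i)(k_i/c-p_i),\qquad R_j=\sum_is_i\big(w(p_i)-\omega(k_i)\big)(X_{j,i}-k_i/c).
\]
We bound the three terms in turn.

\textit{The vector $\Delta_\ell$.} Let $\mathcal F_i$ be generated by the data and outputs of the first $i$ segments, and let $T$ be the first $i$ with $\|\Delta_i\|_\infty>c^{4/5}$ (or $\infty$ if there is none). Condition on $\mathcal F_{i-1}$ and suppose that $i\le T$. Then $\|\Delta_{i-1}\|_2^2\le c^{13/5}$. As $\Delta_{i-1}$ is orthogonal to $\vec1$, we have $\langle\Delta_{i-1},V_i\rangle=\omega(k_i)\langle\Delta_{i-1},\vec x_i-p_i\vec1\rangle$. Clipping requires this to be $\Omega(c^{3/2})$ in absolute value. By Hoeffding's inequality given $p_i$, that has probability $\exp(-\Omega(c^{2/5}))$. Since \eqref{eq:rule} is polynomially bounded, ignoring the clipping changes the conditional means below by $O(c^{-10})$.

Given $p_i$ and $k_i$, the column $\vec x_i$ is uniform among the columns with $k_i$ ones. So $V_i$ has conditional mean zero, and its conditional covariance is $\omega(k_i)^2\frac{k_i(c-k_i)}{c(c-1)}$ times the projection onto $\vec1^{\,\perp}$. Hence for $i\le T$, in each coordinate,
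\[
\Delta_i=(1-\kappa\nu)\Delta_{i-1}+\zeta_i+O(c^{-10}),\qquad\nu=\E\Big[I_i\,\omega(k_i)^2\frac{k_i(c-k_i)}{c(c-1)}\Big],
\]
where the $\zeta_i$ are martingale differences with bounded coordinates. We set $\zeta_i=0$ for $i>T$. We have $\nu=O(1)$, and for large $c$,
\[
\nu\ge0.09\,\big(\E[I_iw(p_i)]\big)^2\ge0.09\,\alpha^2\ge c^{-o(1)} .
\]
If $T=i\le\ell$, then some coordinate of $\sum_{i'\le i}(1-\kappa\nu)^{i-i'}\zeta_{i'}$ exceeds $\frac12c^{4/5}$ in absolute value. The squared weights sum to at most $1/(\kappa\nu)=c^{3/2+o(1)}$. By Azuma's inequality and a union bound over $i$ and the coordinates,
\[
\Prob(T\le\ell)\le2c\ell\exp\big(-c^{1/10-o(1)}\big)=o(1).
\]

\textit{The common term $M$.} For $i\le T$, its $i$th summand has conditional mean $m_0+O(c^{-10})$, because the feedback term has mean zero given $\mathcal F_{i-1}$, $p_i$ and $k_i$. Every summand has conditional second moment $O(1/c)$. So the martingale part of $M$ has variance at most $c^{1+o(1)}$, and $M\le\ell m_0+c^{4/5}$ with probability $1-o(1)$.

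\textit{The remainders $R_j$.} Apply Lemma~\ref{lem:mgf} to $\xi_i=(w(p_i)-\omega(k_i))(X_{j,i}-k_i/c)$. By \eqref{eq:w} we have $\E\xi_i^2=O(c^{-1/2})$. With $\lambda=c^{-3/4}$ we get $\Prob(R_j>c^{4/5})\le\exp(-c^{1/20}+c^{o(1)})$.

Altogether, with probability $1-o(1)$ all pirates have $A_j\le\ell m_0+3c^{4/5}$. Since $c^{4/5}=o(\ell_1/c)$, the lemma follows from \eqref{eq:m0}.
\end{proof}

\subsection{Quantiles of the noise}

Outer biases may be arbitrarily small, so $N_j$ need not be close to Gaussian. However, its large jumps are all negative, and this forces its upper quantiles to lie essentially as close together as those of a Gaussian. We derive this from a logarithmic Sobolev inequality for nonincreasing functions. An inequality of this kind for Poisson processes, with a different constant, is due to Nourdin, Peccati and Yang~\cite[Corollary~3.2]{npy}.

\begin{lemma}\label{lem:quant}
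Let $N=\sum_{i=1}^v(p_i-X_i)/\sigma(p_i)$, with independent $X_i\sim\mathrm{Bernoulli}(p_i)$ and $0<p_i\le\tau\le\frac12$. For $a>0$, let $Q(a)=\max\{x:\Prob(N\ge x)\ge e^{-a^2/2}\}$. Then for $0<b\le a$,
\[
Q(a)-Q(b)\le(1-\tau)^{-5/2}\sqrt v\,\Big(a-b+\frac{K_\tau}{b}\Big),\qquad K_\tau=\frac{2\ln(1/\tau)}{\tau}.
\]
\end{lemma}

\begin{proof}
We may assume $v\ge1$. Write $\Ent(f^2)=\E[f^2\ln(f^2/\E f^2)]$. For a single $X\sim\mathrm{Bernoulli}(p)$ with $p\le\frac12$, and $f(0)\ge f(1)\ge0$, we claim that
\begin{equation}\label{eq:lsi}
\Ent(f^2)\le2\sigma(p)^2\big(f(0)-f(1)\big)^2 .
\end{equation}
By scaling and continuity, we may take $f=1+xY>0$ with $Y=(p-X)/\sigma(p)$ and $x\ge0$. The function $\Phi(x)=\Ent(f^2)$ satisfies $\Phi(0)=\Phi'(0)=0$ and
\[
\Phi''(x)=2\,\E\Big[Y^2\ln\frac{f^2}{\E f^2}\Big]+4-\frac{4x^2}{1+x^2}\le2\Big(\frac{\E[Y^2f^2]}{\E f^2}-1\Big)+4\le4 .
\]
The last step holds because $Y^2$ is nondecreasing in $X$ with mean $1$, while $f^2$ is nonincreasing. So $\Phi(x)\le2x^2$, which is \eqref{eq:lsi}.

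Now put
\[
\lambda=\frac{(1-\tau)^{3/2}\,b}{2\sqrt v},\qquad f=\max\big(e^{\lambda(N-Q(b))}-1,\,0\big),\qquad g=f+\one\{N>Q(b)\}.
\]
The function $f$ is nonincreasing in each $X_i$. By convexity, changing $X_i$ from $0$ to $1$ lowers $f$ by at most $\lambda/\sigma(p_i)$ times the value of $g$ at $X_i=0$. The mean square of that value is at most $\|g\|_2^2/(1-\tau)$. For product measures, the entropy is at most the sum of the expected entropies in the separate coordinates \cite[Theorem~4.10]{blm}. So \eqref{eq:lsi} gives
\[
\Ent(f^2)\le\frac{2\lambda^2v}{1-\tau}\|g\|_2^2=\frac{b^2}{2}(1-\tau)^2\|g\|_2^2 .
\]
On the other hand $\Prob(N>Q(b))\le e^{-b^2/2}$, so Jensen's inequality gives $\Ent(f^2)\ge\frac12b^2\|f\|_2^2$. It follows that $\|f\|_2\le(1-\tau)(\|f\|_2+e^{-b^2/4})$, and therefore
\[
\big(e^{\lambda(Q(a)-Q(b))}-1\big)e^{-a^2/4}\le\|f\|_2\le\frac{1-\tau}{\tau}e^{-b^2/4}.
\]
Hence $e^{\lambda(Q(a)-Q(b))}\le e^{(a^2-b^2)/4}/\tau$, that is,
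\[
Q(a)-Q(b)\le(1-\tau)^{-3/2}\sqrt v\,\Big(\frac{a^2-b^2}{2b}+\frac{2\ln(1/\tau)}{b}\Big).
\]
Apply this to consecutive terms of the sequence $b_0=b$, $b_{k+1}=\min(a,b_k/(1-\tau))$, until it reaches $a$. Since $(b_{k+1}+b_k)/(2b_k)\le1/(1-\tau)$ and the sum of $1/b_k$ over these steps is at most $1/(\tau b)$, adding the inequalities proves the lemma.
\end{proof}

\subsection{Comparing pirates and innocent users}

Put $a=\sqrt{2\ln(5c)}$ and $a_0=\sqrt{2(L-\ln17)}$. Then $\beta':=a^2/a_0^2\to\beta$, and $a_0^2-a^2\to\infty$ by \eqref{eq:regime}. Given $\vec p$, every $N_j$ is distributed as the variable $N$ of Lemma~\ref{lem:quant}, after complementing the symbols in segments with $p_i>\frac12$. Let $Q$ be the corresponding function, which depends only on $\vec p$.

Under the attack of Lemma~\ref{lem:attack}, a pirate is accused with probability at least $\frac34$. So with probability at least $\frac34-o(1)$, some pirate has $N_j>Z-(\mu+o(1))\ell_1/c$. For biases such that $Q(a)$ is below this level, the conditional probability of that event is at most $ce^{-a^2/2}=\frac15$. Hence for large $c$, with probability at least $\frac12$ the biases satisfy
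\begin{equation}\label{eq:Zup}
Z\le Q(a)+(\mu+o(1))\,\ell_1/c .
\end{equation}

Next let $\lfloor c/2\rfloor$ pirates use majority voting. With probability $1-o(1)$, there are $(1+o(1))\ell_1$ inner segments. If $\beta>0$, then $\ell$ is polynomial in $c$, so with probability $1-o(1)$ we also have $s_i=s_i^*$ in every outer segment. By \eqref{eq:q}, we can fix $(\vec p,\vec y)$ with these properties such that both \eqref{eq:Zup} and $q\le16e^{-L}$ hold.

The score of an innocent user is now the sum of an inner part $A$ and an independent outer part. The terms of $A$ are bounded and have variance $1$, and $a_0=o(\sqrt{\ell_1})$ by Lemma~\ref{lem:mid}. So Lemma~\ref{lem:kol}, with $\gamma\to0$ slowly, provides a number $u=(1+o(1))\ell_1$ such that
\begin{equation}\label{eq:A}
\Prob\Big(A>\sqrt{(a_0^2-b^2)\,u}\Big)\ge e^{-(a_0^2-b^2)/2}\qquad(0<b\le a).
\end{equation}
Let $v_0$ be the number of outer segments, and put $v=(1-\tau)^{-5}(v_0+1)$ and $\rho'=v/(u+v)\in(0,1)$. We claim that
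\begin{equation}\label{eq:key}
(\mu+o(1))\,\frac{\sqrt{u+v}}{c\,a_0}\ge\phi(\beta',\rho')-o(1).
\end{equation}

\textit{The case $\beta>0$.} The outer part is distributed as $N$. By \eqref{eq:A}, the innocent score exceeds $Q(b)+\sqrt{(a_0^2-b^2)u}$ with probability at least $e^{-a_0^2/2}=17e^{-L}>q$. So this level is below $Z$, and \eqref{eq:Zup} gives
\begin{equation}\label{eq:b}
(\mu+o(1))\,u/c\ge\sqrt{(a_0^2-b^2)\,u}-\big(Q(a)-Q(b)\big)\qquad(0<b\le a).
\end{equation}
For $b=a$, this reads
\begin{equation}\label{eq:ba}
(\mu+o(1))\,\sqrt u/c\ge\sqrt{a_0^2-a^2}.
\end{equation}
Since $u=(1-\rho')(u+v)$, this is \eqref{eq:key} when $\rho'\ge\beta'$. As $\mu$ is bounded, it also shows that $u/c^2\to\infty$. When $\rho'<\beta'$, we take $b=a_0\sqrt{\rho'}$ in \eqref{eq:b} and apply Lemma~\ref{lem:quant}:
\[
(\mu+o(1))\,u/c\ge a_0\sqrt{u+v}\,\big(1-\sqrt{\beta'\rho'}\big)-K_\tau\sqrt{u+v}\,/a_0 .
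\]
The last term is $O(c)=o(u/c)$, so it can be absorbed in the left side. Dividing by $(1-\rho')a_0\sqrt{u+v}$ gives \eqref{eq:key}.

\textit{The case $\beta=0$.} By Chebyshev's inequality, the outer part is at least $-2\sqrt\ell$ with probability at least $\frac34\ge e^{-a^2/2}$. As before, this gives $Z>\sqrt{(a_0^2-a^2)u}-2\sqrt\ell$. Chebyshev's inequality also gives $Q(1)\le2\sqrt\ell$, so $Q(a)\le O(\sqrt{\ell\ln c})$ by Lemma~\ref{lem:quant}. By Lemma~\ref{lem:mid}, $\sqrt{\ell\ln c}=o(u/c)$, so \eqref{eq:Zup} again implies \eqref{eq:ba}. Thus the left side of \eqref{eq:key} is at least $\sqrt{(1-\beta')/(1-\rho')}$. This equals $\phi(\beta',\rho')$ if $\rho'\ge\beta'$, and otherwise both are $1+o(1)$.

\subsection{Choosing the function $h$}

Suppose that $\rho<1$. In \eqref{eq:key}, let $c\to\infty$ and then $\tau\to0$. The limit points of $\ell_1/\ell$ lie between the masses of $F^*$ on $\{\bar p>\tau\}$ and on $\{\bar p\ge\tau/2\}$, and both of these tend to $1-\rho$. So in the double limit, $\rho'\to\rho$ and $\sqrt{u+v}/(ca_0)\to\sqrt{d/2}$. The function $2\sigma h'$ is continuous and vanishes on outer biases. Hence every admissible $h$ satisfies
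\begin{equation}\label{eq:limit}
\E_{F^*}\big[2\sigma(p)h'(p)\mid0<p<1\big]\,\sqrt{d/2}\ge\phi(\beta,\rho).
\end{equation}

Let $f$ be continuous with compact support in $(0,1)$, with $\int f=0$ and $|f|\le\frac12$. For $\gamma>0$, choose a continuous $\chi$ with compact support in $(0,1)$, such that $\int\chi=1$, $0\le\chi\le1+\gamma$, and $\chi\ge1$ on $[0.1,0.9]$ and on the support of $f$. Then
\[
h(p)=\int_0^{F_\infty(p)}(\chi+f)
\]
is admissible, since $F_\infty(0.1)>0.2$ and $F_\infty(0.9)<0.8$. As $F_\infty'=1/(\pi\sigma)$, it satisfies
\begin{equation}\label{eq:h}
2\sigma(p)h'(p)\le\frac2\pi\big(1+\gamma+f(F_\infty(p))\big).
\end{equation}
Taking $f=0$ and $\gamma\to0$ in \eqref{eq:limit} gives $d\ge\frac12\pi^2\phi(\beta,\rho)^2$. If $F^*$ conditioned on $(0,1)$ is not the arcsine distribution, then $F_\infty(p)$ is not uniform under this conditional law. So some $f$ as above gives $f(F_\infty(p))$ a negative mean, and the inequality becomes strict. This proves part (a).

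For part (b), take $f=0$. Then $\mu\le\frac2\pi(1+\gamma)$ by \eqref{eq:h}, while $\phi\ge\frac12$ everywhere. Letting $c\to\infty$, $\tau\to0$ and $\gamma\to0$ in \eqref{eq:key} gives $\frac2\pi\sqrt{d/2}\ge\frac12$, that is, $d\ge\frac18\pi^2$. \qed


\section{Conclusion}
\label{sec:disc}

Under \eqref{eq:regime}, the expected coalition score determines the optimal length of the symmetric Tardos scheme exactly when $\ln c=o(\ln(n/\eps_1))$. For larger coalitions the spread of the pirate scores matters too. With arcsine biases the pirates can remove this spread, which is why the constant $\frac12\pi^2$ persists for those distributions. With an additional mass near an endpoint they cannot, and the constant decreases to $\frac18\pi^2(1+\sqrt{1-\beta})^2$. For $\beta\ge0.93$ this is even less than the constant $2$ of \cite{amiri,huang}. There is no conflict, since that constant belongs to the limit in which $n\to\infty$ first.

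The lower bound is specific to independent biases, the symmetric score function and a fixed threshold, and we make no claim about other accusation algorithms. The results are also purely asymptotic. The balancing attack and the hidden noise both rely on small powers of $c$ being large, and it remains to be seen from which coalition size the extra point pays off in practice.

\end{document}
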